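# SG-PALM on the Poisson Equation: an Indefinite Limit of Complex Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which operator the SG-PALM estimator of Wang and Hero learns from their motivating example, the discrete Poisson equation driven by white noise. With the recommended penalty, it converges to an indefinite operator in every dimension $K\ge2$. For $K=2,3,4$ the limit is nonlocal and has complex order: its symbol is asymptotic to $\mathrm{Re}(C|\theta|^s)$ with $C\neq0$ and $s\notin\mathbb R$. In the plane, $s\approx3.74+1.12i$ is exactly the exponent of Moffatt's viscous eddies in a right-angled corner. The proof that $C\neq 0$ rests on total positivity. We also show that a heavy penalty recovers a multiple of the Laplacian above a sharp threshold for $K=3,4$, and never does so for $K=2$.

## 1 Introduction

Graphical models for tensor data describe a large precision matrix by one small matrix per mode. In Kronecker sum models the precision matrix is the Kronecker sum of these factors (Kalaitzis et al., 2013; Greenewald et al., 2019). In the Sylvester model of Wang, Jang and Hero (2020) it is the square of that sum. Wang and Hero (2021) observed that this model is exact for the Poisson equation driven by white noise. They introduced SG-PALM to minimize its penalized pseudolikelihood, and proposed reading the fitted factors as discretized differential operators. The later survey of Wang et al. (2022) keeps both the objective and the Poisson example.

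This raises a simple question: *if the data solve the Poisson equation, which equation does SG-PALM return?*

There is a classical reason to expect a bias. The objective is essentially least squares for a simultaneous autoregression, which Whittle (1954) showed to be inconsistent. Keeping the full log-determinant avoids this problem, and Rayas et al. (2022) analyze the resulting sparse estimator. These results do not describe the limit of SG-PALM, which fits all lags along every axis to a field whose spectral density is singular.

The answer involves corner singularities of the biharmonic equation. In the continuum, their oscillations were studied by Moffatt (1964), Seif (1973) and Coffman (1982), and we use the Mellin method of Kondrat'ev (1967). That method gives the possible exponents, but it does not show that the first one occurs. We need a separate argument for this.

Our contributions are:

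1. A limit theorem for SG-PALM on Poisson data with Dirichlet boundary conditions. A single sample suffices when $K\ge4$.
2. Exact asymptotics of the limiting symbol and stencil for $K=2,3,4$, and indefiniteness for all $K\ge2$.
3. A necessary and sufficient condition, for $K\le4$, under which a heavy penalty recovers the Laplacian up to scale.

## 2 Background and Notation

### 2.1 Notations

Fix $K\ge2$ and let $d=n^K$. For $p\times p$ matrices put $\langle M,M'\rangle=\operatorname{tr}(M^TM')/p$ and $\|M\|^2=\langle M,M\rangle$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Let $\mathcal K$ be the space of Kronecker sums $B=\bigoplus_{k=1}^K\Psi_k$ of symmetric $n\times n$ matrices, and put

$$|B|_1=\frac1d\sum_{i\ne j}|B_{ij}|=\frac1n\sum_k\|\Psi_k\|_{1,\mathrm{off}}.$$

We make the factors unique by giving them equal traces. Then $\|\Psi_k\|\le\|B\|$.

Let $\ell(\theta)=2-2\cos\theta$, let $\Theta_1,\dots,\Theta_K$ be independent and uniform on $(0,\pi)$, and put $V_k=\ell(\Theta_k)$. The law of $V_k$ is $\nu(dv)=dv/(\pi\sqrt{v(4-v)})$. For a function $f$ on $[0,4]$ write

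$$a=\sum_kV_k,\qquad f^\oplus=\sum_kf(V_k),\qquad f[j]=\mathbb E[f(V_1)\cos j\Theta_1].$$

The Toeplitz matrix with symbol $f\circ\ell$ is $T_n(f)=(f[i-j])_{i,j\le n}$.

### 2.2 The Poisson Model and the Estimator

Let $L=\mathrm{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$, so that $A=\bigoplus_kL$ is the Dirichlet Laplacian. We observe independent $x^1,\dots,x^N$ with $Ax^r\sim\mathcal N(0,I_d)$. With a common penalty parameter $\lambda\ge0$, the SG-PALM objective divided by $Nd$ is

$$\mathcal L(B)=-\frac1d\sum_i\log B_{ii}+\frac12Q(B)+\rho|B|_1,\tag{1}$$

where

$$Q(B)=\frac1{Nd}\sum_{r=1}^N|Bx^r|^2,\qquad\rho=\frac{\lambda}{Nn^{K-1}}.$$

The estimator $\hat B=\bigoplus_k\hat\Psi_k$ minimizes (1) over the matrices in $\mathcal K$ with positive diagonal. Throughout, we assume

$$n\to\infty,\qquad Nn^{K-3}\to\infty.\tag{2}$$

Then $\hat B$ exists and is unique with probability tending to one (Lemma B.1). The choice $\lambda\asymp\sqrt{n\log d/N}$ of Wang and Hero gives $\rho\to0$. It still does so if $\lambda$ is multiplied by $N$.

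### 2.3 Bias of the Pseudolikelihood

Whittle's observation takes the following form here. Suppose the data are generated by any positive definite $\bar B\in\mathcal K$. At $\bar B$, the derivative of the expected unpenalized objective in the direction $\bar B-\operatorname{diag}\bar B$ is

$$1-\frac1d\sum_i\bar B_{ii}(\bar B^{-1})_{ii}.$$

By Cauchy–Schwarz, this is negative unless $\bar B$ is diagonal. The estimator is therefore inconsistent already for fixed $n$, as $N\to\infty$ and $\rho\to0$, even if the diagonal is known. This conflicts with the statistical consistency asserted in Theorem 4.1 of Wang and Hero (2021). Their optimization analysis is a separate matter.

## 3 The Limiting Symbol

Put $M_j(t)=\mathbb E(t+V_1+\dots+V_j)^{-2}$, and let $m=M_{K-1}$ and $\kappa=M_{K-2}$. For $0\le\epsilon\le1$ define

$$q_\epsilon(f)=\mathbb E\Big(\frac{f^\oplus}{a+\epsilon}\Big)^2,\qquad F_\epsilon(f)=-\log\mathbb Ef^\oplus+\frac12q_\epsilon(f)$$

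on the functions $f\in L^2(m(\cdot+\epsilon)\nu)$ with $\mathbb Ef^\oplus>0$. The functional $F_0$ is the translation-invariant population version of (1) without penalty.

**Proposition 3.1.** *$F_\epsilon$ has a unique minimizer $f_\epsilon$. It satisfies $q_\epsilon(f_\epsilon)=1$ and*

$$\mathbb E\Big[\frac{f_\epsilon^\oplus}{(a+\epsilon)^2}\,\Big|\,V_1\Big]=c_\epsilon:=\frac1{\mathbb Ef_\epsilon^\oplus}.\tag{3}$$

*As $\epsilon\downarrow0$, we have $c_\epsilon\to c_0$ and $f_\epsilon\to f_0$ in $L^2(\nu)$.*

Written out, (3) reads

$$m(v+\epsilon)f_\epsilon(v)+(K-1)\int\kappa(v+w+\epsilon)f_\epsilon(w)\,\nu(dw)=c_\epsilon.\tag{4}$$

We take the version of $f_\epsilon$ defined by (4), which is smooth for $v>-\epsilon$. The *limiting symbol* is $\phi=f_0\circ\ell$, and the *limiting stencil* is $\phi_j=f_0[j]$. Recovering the Laplacian would mean $\phi=\ell$.

## 4 Convergence Analysis

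All proofs are in the Appendix. We first identify the limit of the estimator.

**Theorem 4.1.** *Let $K\ge2$, assume (2), and let $\rho\to0$. Then $\|\hat\Psi_k-T_n(f_0)\|\to0$ in probability for each $k$. The empirical eigenvalue distribution of $\hat B$ converges weakly, in probability, to the law of $\sum_k\phi(\Theta_k)$.*

The next theorem describes this limit and is our main result.

**Theorem 4.2.** *(i) Let $K\in\{2,3,4\}$. The equation*

$$(K-1)\,\Gamma\Big(\frac{s+1}2\Big)\Gamma\Big(\frac{5-K-s}2\Big)=-\sqrt\pi\,\Gamma\Big(\frac{5-K}2\Big)\tag{5}$$

*has exactly one root $s=\sigma+i\tau$ with $5-K<\sigma\le6-K$ and $\tau>0$. There is a complex constant $C\ne0$ such that, as $\theta\to0$ and $j\to\infty$,*

$$\phi(\theta)=\mathrm{Re}\big(C|\theta|^s\big)+O\big(|\theta|^{\sigma+1/3}\big),\tag{6}$$

$$\phi_j=-\frac1\pi\mathrm{Re}\Big(C\,\Gamma(s+1)\sin\frac{\pi s}2\;j^{-s-1}\Big)+O\big(j^{-\sigma-4/3}\big).\tag{7}$$

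*In particular, the symbol and the stencil both change sign infinitely often.*

*(ii) For every $K\ge2$, $\phi$ is negative on some interval.*

Together, the two theorems show that a positive proportion of the eigenvalues of $\hat B$ are negative in the limit, although $A$ is positive definite.

We next ask whether a larger penalty helps. For $K\ge3$, let $g_j=\mathbb E[a^{-1}\cos j\Theta_1]$ be the lattice Green function along an axis, and put

$$\rho_K=\frac{g_1}{2\sqrt{1+Kg_1}}.$$

Numerically, $\rho_3\approx0.0384$ and $\rho_4\approx0.0141$.

**Theorem 4.3.** *Let $K\in\{2,3,4\}$, assume (2), and let $\rho\to\rho_0\in(0,\infty)$. There is a constant $\gamma$ with $\|\hat B-\gamma A\|\to0$ in probability if and only if $K\in\{3,4\}$ and $\rho_0\ge\rho_K$. In that case $\gamma$ is the positive root of $\gamma^2+2K\rho_0\gamma=1$.*

## 5 Physical Interpretability

The table lists the orders. Its decimal values are not used in any proof.

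| $K$ | Form of (5) | Order $s$ | Ratio $e^{\pi/\tau}$ of successive zeros |
|---|---|---|---|
| 2 | $\sin\frac{\pi(s-1)}2=1-s$ | $3.74+1.12i$ | 16.6 |
| 3 | $\Gamma(\frac{s+1}2)\Gamma(1-\frac s2)=-\frac{\sqrt\pi}2$ | $2.83+1.34i$ | 10.5 |
| 4 | $\cos\frac{\pi s}2=-3$ | $2+\frac{2i}\pi\operatorname{arccosh}3$ | 16.4 |

The first row is Moffatt's equation for a right angle. To see why it appears, let $K=2$ and define

$$U(i,j)=\mathbb E\big[a^{-2}f_0^\oplus\cos i\Theta_1\cos j\Theta_2\big],\qquad (i,j)\in\mathbb Z^2,$$

which is finite by (6). The discrete bi-Laplacian of $U$ is the stencil of a Kronecker sum, so it vanishes off the axes. By (3), $U$ vanishes on the axes away from the origin. By symmetry, its central normal differences vanish there too. Thus, in each quadrant, $U$ is a discrete clamped plate displaced at its corner. The Kronecker sum constraint creates this corner at every site of the grid.

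A diffusion constant would be read from a symbol as $\lim_{\theta\to0}\phi(\theta)/\theta^2$. By (6), this limit is $0$ for $K=2,3$ and does not exist for $K=4$.

Theorem 4.3 gives a remedy for $K=3,4$. Suppose the true operator is $\vartheta A$ with unknown $\vartheta\ge\rho_K/\rho_0$, and put $\hat\gamma=\operatorname{tr}\hat B/(2Kd)$. Applying the theorem to $\hat B/\vartheta$, whose penalty is $\rho\vartheta$, shows that $\hat\gamma/\sqrt{1-2K\rho_0\hat\gamma}\to\vartheta$ in probability.

## 6 Conclusion

On Poisson data, SG-PALM with its recommended penalty learns an indefinite operator. In dimensions two to four this operator is nonlocal and has an explicit complex order. A heavy penalty restores the Laplacian up to scale in dimensions three and four, but not in the plane.

The oscillations are properties of the limit. They decay quickly, so few would be visible on a practical grid. For $K\ge5$ we have not determined the fine behavior of $\phi$, and we do not claim that (2) is optimal.

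# Appendix

- Section A proves Proposition 3.1.
- Section B bounds the sample objective and proves Theorem 4.1.
- Section C proves Theorem 4.2.
- Section D proves Theorem 4.3.

Throughout, $c_*=\frac12(4K+1)^{-2}$ and $h(x)=\mathbb Ee^{-xV_1}=e^{-2x}I_0(2x)$, where $I_j$ is the modified Bessel function. Then

$$M_j(t)=\int_0^\infty xe^{-tx}h(x)^j\,dx.\tag{8}$$

## A Proof of Proposition 3.1

Expanding the square gives

$$q_\epsilon(f)=K\int f^2m(\cdot+\epsilon)\,d\nu+K(K-1)\int_0^\infty xe^{-\epsilon x}h(x)^{K-2}\Big(\int e^{-xv}f(v)\,\nu(dv)\Big)^2dx.$$

The second term is nonnegative, and by Cauchy–Schwarz it is at most $K-1$ times the first. So $q_\epsilon^{1/2}$ is an equivalent Hilbert norm on $L^2(m(\cdot+\epsilon)\nu)$, and $\frac12q_\epsilon(f)\ge c_*\|f\|_{L^2(\nu)}^2$.

The functional $f\mapsto\mathbb Ef^\oplus$ is bounded in this norm. Hence the unique minimizer of $F_\epsilon$ is its Riesz representer, scaled so that $q_\epsilon=1$. This gives (3), and the minimum is $F_\epsilon^*=\frac12+\log c_\epsilon$.

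As $\epsilon\downarrow0$, $F^*_\epsilon$ increases and stays below $F_0^*$. For $0<\epsilon'<\epsilon$, strong convexity gives

$$c_*\|f_{\epsilon'}-f_\epsilon\|_{L^2(\nu)}^2\le F_\epsilon(f_{\epsilon'})-F_\epsilon^*\le F_{\epsilon'}^*-F_\epsilon^*.$$

So $f_\epsilon$ converges in $L^2(\nu)$ to some $f$. By Fatou's lemma, $f\in L^2(m\nu)$ and $F_0(f)\le\lim F_\epsilon^*\le F_0^*$. Thus $f=f_0$ and $c_\epsilon\to c_0$. ∎

## B Proof of Theorem 4.1

The eigenvalues of $L$ are $\ell(\pi i/(n+1))$, so normalized traces of functions of $L$ are Riemann sums. For a polynomial $p$, the matrices $p(L)$ and $T_n(p)$ differ only in two corner blocks of size at most $\deg p$. Also $\|T_n(f)\|\le\|f\|_{L^2(\nu)}$. Polynomial approximation therefore gives

$$\|f(L)-T_n(f)\|\to0\quad\text{for }f\in C[0,4].\tag{9}$$

Write $A_\epsilon=A+\epsilon I$.

**Lemma B.1** (Uniform lower bound). *For fixed $\epsilon\in(0,1]$, uniformly over $B\in\mathcal K$,*

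$$Q(B)\ge(1-o_P(1))\,\|BA_\epsilon^{-1}\|^2.$$

*Consequently $\hat B$ exists and is unique with probability tending to one. It satisfies $Q(\hat B)+\rho|\hat B|_1=1$ and $\|\hat B\|=O_P(1)$.*

*Proof.* Since $\|A_\epsilon\|_2\le4K+1$, we have $\frac12\|BA_\epsilon^{-1}\|^2\ge c_*\|B\|^2$. Write $B=tI+\bigoplus_k\Psi_k^\circ$ with traceless factors. Then $\|B\|^2=t^2+\sum_k\|\Psi_k^\circ\|^2$, so $\|B\|_2^2\le(1+Kn)\|B\|^2$.

Normalize $\|BA_\epsilon^{-1}\|=1$ and put $Z_B=I_N\otimes BA_\epsilon^{-1}$. Then $\|Z_B\|_F^2=Nd$ and $\|Z_B\|_2^2=O(n)$.

Because $A^{-2}\succeq A_\epsilon^{-2}$, the stacked data can be realized as $(I_N\otimes A_\epsilon^{-1})\xi+y$, with $\xi$ standard Gaussian and $y$ independent of $\xi$. Let $\Pi$ project onto the orthogonal complement of $\{(I_N\otimes B)y:B\in\mathcal K\}$. This space has dimension at most $Kn^2$, so

$$Nd\,Q(B)\ge|\Pi Z_B\xi|^2,\qquad\|\Pi Z_B\|_F^2\ge Nd-O(n^3).$$

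The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\mathbb P(|\xi^TW\xi-\operatorname{tr}W|>u)\le2\exp\big(-c\min\{u^2/\|W\|_F^2,\ u/\|W\|_2\}\big).$$

Apply it conditionally on $y$, with $W=Z_B^T\Pi Z_B$ and $u=\delta Nd$ for fixed $\delta\in(0,1)$. The bound becomes $2\exp(-c'\delta^2Nd/n)$.

The supremum of the absolute value of a quadratic form on the unit sphere is at most twice its maximum on a $\frac14$-net. Here such a net needs at most $9^{Kn^2}$ points. Since $Nd/n^3\to\infty$ by (2), a union bound proves the inequality.

Hence $\mathcal L$ is strongly convex with probability tending to one. Differentiating $\mathcal L(t\hat B)$ at $t=1$ gives the stated identity, which bounds $\|\hat B\|$. ∎

**Lemma B.2** (Upper bound for the minimum). *Let $\rho\to\rho_0\in[0,\infty)$, and let $p$ be a polynomial with $p(0)=0$ and $p[0]>0$. Then*

$$\mathcal L(\hat B)\le F_0(p)+2K\rho_0\sum_{j\ge1}|p[j]|+o_P(1).$$

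*Proof.* Let $E$ project onto the first and last $\deg p$ coordinates. For a large fixed $b$, the matrix $\Psi=p(L)+bLEL$ has diagonal entries bounded below by a positive constant. Its entries are bounded, and all but $O(1)$ of them agree with those of $T_n(p)$. So at $B=\bigoplus_k\Psi$, the logarithmic and penalty terms of (1) have the required limits.

Since $p(0)=0$, the ratio $p^\oplus/a$ is bounded. Thus $(\bigoplus_kp(L))A^{-1}$ has bounded spectral norm, and its squared norm $\|\cdot\|^2$ tends to $q_0(p)$.

If $L^{(k)}$ denotes $L$ acting on mode $k$, then $\|L^{(k)}A^{-1}\|_2\le1$. So $(\bigoplus_kLEL)A^{-1}$ has bounded spectral norm and rank $O(d/n)$. It follows that $\mathbb EQ(B)\to q_0(p)$ and $\operatorname{Var}Q(B)=O(1/(Nd))$. ∎

**Lemma B.3** (Lower bound for the minimum). *Fix $\epsilon\in(0,1]$ and $f\in C[0,4]$. Put $u(v)=\mathbb E[f^\oplus(a+\epsilon)^{-2}\mid V_1=v]$ and suppose $u[0]>0$. Then*

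$$\mathcal L(\hat B)\ge1+\log u[0]-\tfrac12q_\epsilon(f)+\Big(\rho-\sup_{j\ge1}|u[j]|\Big)|\hat B|_1+c_*\Big\|\hat B-\bigoplus_kT_n(f)\Big\|^2-o_P(1).$$

*Proof.* With $B_f=\bigoplus_kf(L)$,

$$\tfrac12\|\hat BA_\epsilon^{-1}\|^2=\tfrac12\|(\hat B-B_f)A_\epsilon^{-1}\|^2+\langle\hat B,B_fA_\epsilon^{-2}\rangle-\tfrac12\|B_fA_\epsilon^{-1}\|^2.$$

The first term is at least $c_*\|\hat B-B_f\|^2$, and the last tends to $-\frac12q_\epsilon(f)$. By taking partial traces, the middle term equals $\sum_k\langle\hat\Psi_k,u_n(L)\rangle$, where the Riemann sums $u_n$ converge uniformly to $u$.

By (9) and $\|\hat B\|=O_P(1)$, we may replace $u_n(L)$ by $T_n(u)$ and $f(L)$ by $T_n(f)$ at a cost of $o_P(1)$. With $t=\operatorname{tr}\hat B/d$,

$$\sum_k\langle\hat\Psi_k,T_n(u)\rangle\ge u[0]\,t-\sup_{j\ge1}|u[j]|\;|\hat B|_1.$$

By Jensen's inequality the logarithmic term of (1) is at least $-\log t$. Finally, $u[0]t-\log t\ge1+\log u[0]$. Lemma B.1 completes the proof. ∎

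*Proof of Theorem 4.1.* Since $v^2m(v)\le1$, polynomials are dense in $L^2(v^2m\nu)$. Approximating $f_0(v)/v$ in this space shows that $f_0$ is an $L^2(m\nu)$-limit of polynomials vanishing at $0$. Lemma B.2 then gives $\mathcal L(\hat B)\le F_0^*+o_P(1)$.

Apply Lemma B.3 with $f=f_\epsilon$, for which $u\equiv c_\epsilon$. This yields

$$c_*\Big\|\hat B-\bigoplus_kT_n(f_\epsilon)\Big\|^2\le F_0^*-F_\epsilon^*+o_P(1).$$

Letting $\epsilon\downarrow0$ and using Proposition 3.1 proves the first claim.

The eigenvalue distribution of $\bigoplus_kf_\epsilon(L)$ converges to the law of $f_\epsilon^\oplus$. By the Hoffman–Wielandt inequality, the quadratic Wasserstein distance between the eigenvalue distributions of symmetric matrices $B,B'$ is at most $\|B-B'\|$. The second claim follows from (9) on letting $\epsilon\downarrow0$. ∎

## C Proof of Theorem 4.2

### C.1 Part (i)

The strategy is as follows:

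1. Locate the zeros of the Mellin symbol of the low-frequency limit of (4).
2. Expand $f_0$ at the origin by shifting contours.
3. Show that a vanishing leading coefficient would give a totally nonnegative operator the eigenvalue $-1$, and rule this out.

Let $K\in\{2,3,4\}$ and put

$$\alpha=3-\frac K2\in[1,2],\qquad\beta=\frac{K-1}{\sqrt\pi\,\Gamma(\alpha-\frac12)},\qquad R(z)=\frac{\Gamma(z+\alpha)}{\Gamma(z+1)},$$

$$D(z)=1+\beta\,\Gamma(z+\alpha)\Gamma(-z)=1-\frac{\pi\beta R(z)}{\sin\pi z}.$$

Under $s=2z+5-K$, equation (5) becomes $D(z)=0$.

**Lemma C.1** (Zeros). *In the strip $-\alpha/2\le\mathrm{Re}\,z\le3/2$, $D$ has exactly two zeros $z_*,\bar z_*$. They are simple and nonreal, and $x_*=\mathrm{Re}\,z_*\in(0,\frac12]$. Moreover, $\mathrm{Re}\,D>1$ on the line $\mathrm{Re}\,z=3/2$.*

*Proof.* For $\mathrm{Re}\,z>-1$ and $\mathrm{Im}\,z\ge0$, Gauss's product for $\Gamma$ gives

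$$\arg R(z)=\sum_{j\ge0}\big[\arg(z+1+j)-\arg(z+\alpha+j)\big]\in[0,\arg(z+1)]\subset[0,\pi/2).$$

The upper bound follows from $\alpha\le2$ by telescoping. Hence

$$\mathrm{Re}\,D(\tfrac32+it)=1+\frac{\pi\beta\,\mathrm{Re}\,R(\frac32+it)}{\cosh\pi t}>1.$$

Also $D(-\frac\alpha2+it)=1+\beta|\Gamma(\frac\alpha2+it)|^2>1$, and $D\to1$ uniformly in the strip as $|\mathrm{Im}\,z|\to\infty$. By the argument principle, $D$ has as many zeros as poles in the strip. Its poles there are $0$ and $1$, both simple.

There are no real zeros. On $(-\alpha,0)\cup(1,2)$ we have $D>1$. On $(0,1)$, $R$ is nondecreasing and $\pi\beta R(0)\in\{2,\pi,3\}$, so $D<0$.

Take $z_*=x_*+iy$ with $y>0$. The real and imaginary parts of $\sin\pi z_*=\pi\beta R(z_*)$ give $\sin\pi x_*>0$ and $\cos\pi x_*\ge0$. So $0<x_*\le\frac12$. ∎

This proves the assertion about the roots of (5).

**Definition C.1.** A kernel $J$ is *totally nonnegative* (TN) if $\det[J(x_i,y_j)]\ge0$ whenever $x_1<\dots<x_p$ and $y_1<\dots<y_p$.

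We use two classical facts (Karlin, 1968; Gantmacher and Krein, 2002). First, a minor of a composition $\int J_1(x,t)J_2(t,y)\,dt$ is the integral, over $t_1<\dots<t_p$, of the product of the corresponding minors. In particular, compositions of TN kernels are TN. Second, all eigenvalues of a finite TN matrix are real and nonnegative.

The second fact fails for noncompact operators such as the backward shift. The next lemma gives a sufficient substitute. Its proof uses the familiar idea that Galerkin approximations detect eigenvalues outside the essential numerical range (cf. Descloux, 1981).

**Lemma C.2** (No eigenvalue $-1$). *Let $J$ be a bounded operator on $\mathcal H=L^2((0,\pi),d\theta/\theta)$ with a continuous TN kernel. Suppose $J=J_0+W$, where $W$ is compact and $\mathrm{Re}\langle J_0y,y\rangle_{\mathcal H}\ge0$ for all $y$. Then $I+J$ is injective.*

*Proof.* Let $\Pi_p$ project onto the step functions for the partition of $[1/p,\pi]$ into $p$ equal intervals. Then $\Pi_p\to I$ strongly. In the basis of normalized indicators, the minors of $\Pi_pJ\Pi_p$ are integrals of minors of the kernel with positive weights. So this matrix is TN, and $\Pi_pJ\Pi_p$ has spectrum in $[0,\infty)$.

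For $\mathrm{Re}\,\zeta>0$, the operators $(\zeta+\Pi_pJ_0\Pi_p)^{-1}$ have norm at most $1/\mathrm{Re}\,\zeta$. By the resolvent identity they converge strongly to $(\zeta+J_0)^{-1}$. Put

$$Y_p(\zeta)=(\zeta+\Pi_pJ_0\Pi_p)^{-1}(\zeta+\Pi_pJ\Pi_p)=I+(\zeta+\Pi_pJ_0\Pi_p)^{-1}\Pi_pW\Pi_p.$$

Each $Y_p$ is analytic and invertible on the whole half-plane. Since $W$ is compact, $Y_p(\zeta)$ converges in norm to $Y(\zeta)=I+(\zeta+J_0)^{-1}W$. The convergence is locally uniform by equicontinuity.

The operator $Y(\zeta)$ is invertible for large real $\zeta$. By the analytic Fredholm theorem it is invertible off a discrete set, and hence on some small circle about $1$. On this circle $\|Y_p^{-1}\|$ is bounded uniformly for large $p$. By the maximum principle, the same bound holds at $\zeta=1$. Passing to the limit shows that $Y(1)=(I+J_0)^{-1}(I+J)$ is injective. ∎

We now prove (6) and (7) in four steps.

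**Step 1: comparison with a homogeneous equation.** For $0\le j\le3$ and all $x>0$, the standard asymptotics of $I_0$ give $h(x)^j=(4\pi x)^{-j/2}+O(x^{-j/2-1/4})$. By (8), for each $r\ge0$,

$$(-1)^rM_j^{(r)}(t)=(4\pi)^{-j/2}\,\Gamma(r+2-\tfrac j2)\,t^{j/2-2-r}\big(1+O(t^{1/4})\big).\tag{10}$$

Put $G=mf_0$ and $\mu(dw)=(K-1)\nu(dw)/m(w)$. Then (4) becomes

$$G(v)=c_0-\int\kappa(v+w)G(w)\,\mu(dw).\tag{11}$$

By (10), for $0<t\le8$ and $0<w\le1$,

$$(-1)^r\kappa^{(r)}(t)\,\mu(dw)=\beta\,\Gamma(\alpha+r)\,t^{-\alpha-r}w^{\alpha-1}\big(1+O(t^{1/4}+w^{1/4})\big)\,dw.\tag{12}$$

We have $G\in L^2(\mu)$ and $\int\kappa(v+w)^2\mu(dw)=O(v^{-\alpha})$. So Cauchy–Schwarz in (11) gives the initial bound $G(v)=O(v^{-\alpha/2})$ as $v\downarrow0$.

Let $H=\chi G$, where $\chi$ is smooth, equals $1$ on $(0,1]$ and vanishes on $[2,\infty)$. For $r\ge1$ define

$$(\mathcal P_ry)(v)=\beta\,\Gamma(\alpha+r)\int_0^\infty\frac{v^rw^{\alpha-1}}{(v+w)^{\alpha+r}}\,y(w)\,dw.$$

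The beta integral gives

$$\mathcal P_rw^z=\beta\,\Gamma(z+\alpha)\Gamma(r-z)\,v^z\qquad(-\alpha<\mathrm{Re}\,z<r).\tag{13}$$

We claim that if $G=O(v^\eta)$ with $-\alpha<\eta<r-\frac14$, then

$$(-v)^rG^{(r)}(v)+\mathcal P_rH(v)=O(v^{\eta+1/4})\qquad(v\downarrow0).\tag{14}$$

Indeed, differentiate (11) $r$ times. The range $w\ge1$ contributes $O(v^r)$ to both terms. By (12), the remaining error is at most a constant times

$$v^r\int_0^\infty w^{\alpha+\eta-1}(v+w)^{1/4-\alpha-r}\,dw=O(v^{\eta+1/4}).$$

**Step 2: the expansion.** Let $e=v^2H''+\mathcal P_2H$, which is $O(v^{-\alpha})$ at infinity. Write $\tilde y(z)=\int_0^\infty y(v)v^{-z-1}dv$ and $\Lambda(z)=z(z-1)D(z)$.

The function $\Lambda$ is analytic for $-\alpha<\mathrm{Re}\,z<2$, and is asymptotic to $z^2$ as $|\mathrm{Im}\,z|\to\infty$. By Lemma C.1, there is $\delta\in(0,\frac18)$ such that its only zeros with $-\frac\alpha2-\delta\le\mathrm{Re}\,z\le\frac32+\delta$ are $z_*$ and $\bar z_*$.

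Suppose $G=O(v^\eta)$ with $-\frac\alpha2\le\eta<\frac32+\delta$. By (13) and (14), $v^2G''=O(v^\eta)$. Taylor's formula on $[v,2v]$ then gives $vG'=O(v^\eta)$. Two integrations by parts and Fubini's theorem yield

$$\tilde e(z)=\big[z(z-1)+\beta\,\Gamma(z+\alpha)\Gamma(2-z)\big]\tilde H(z)=\Lambda(z)\tilde H(z)\qquad(-\alpha<\mathrm{Re}\,z<\eta).$$

By (14), $\tilde e$ is analytic for $-\alpha<\mathrm{Re}\,z<\eta+\frac14$ and bounded on closed substrips. Mellin inversion gives the absolutely convergent integral

$$H(v)=\frac1{2\pi i}\int_{\mathrm{Re}\,z=-\alpha/2-\delta}v^z\,\frac{\tilde e(z)}{\Lambda(z)}\,dz.$$

Shift the contour to $\mathrm{Re}\,z=\eta'$, where $\eta<\eta'<\eta+\frac14$, $\eta'\le\frac32+\delta$ and $\eta'\ne x_*$. We obtain

$$G(v)=\mathbf 1_{\{\eta'>x_*\}}\,\mathrm{Re}(C_0v^{z_*})+O(v^{\eta'}),\qquad C_0=-\frac{2\tilde e(z_*)}{\Lambda'(z_*)}.$$

Starting from $\eta=-\alpha/2$, finitely many repetitions give $G=O(v^{x_*})$. One more gives

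$$G(v)=\mathrm{Re}(C_0v^{z_*})+O(v^{x_*+1/6}).\tag{15}$$

If $C_0=0$, the iteration continues and gives $G=O(v^{3/2+\delta})$.

**Step 3: $C_0\neq0$.** Suppose $C_0=0$. By Step 2, $G$ and $G'$ vanish at $0$, and $G''$ is integrable there. Integrating the second derivative of (11) twice gives

$$G(v)=-\int\kappa_2(v,w)G(w)\,\mu(dw),\qquad\kappa_2(v,w)=\int_0^v(v-\xi)\,\kappa''(\xi+w)\,d\xi.$$

Put $v=\ell(\theta)$, $w=\ell(\theta')$ and $y(\theta)=v^{-3/2}G(v)$. Then $y=O(\theta^{2\delta})$, so $y\in\mathcal H$. The last equation reads $(I+J)y=0$, where $J$ has the kernel

$$J(\theta,\theta')=\Big(\frac wv\Big)^{3/2}\kappa_2(v,w)\,\frac{(K-1)\theta'}{\pi\,m(w)}$$

with respect to $d\theta'/\theta'$. We check the hypotheses of Lemma C.2.

*Total nonnegativity.* By (8),

$$\kappa''(\xi+w)=\int_0^\infty e^{-x\xi}e^{-xw}x^3h(x)^{K-2}dx.$$

All ordered $p\times p$ minors of $e^{-x\xi}$ have sign $(-1)^{p(p-1)/2}$, so this kernel is TN. Composing it twice with the TN kernel $\mathbf 1\{\xi\le v\}$ gives $\kappa_2$. Positive multipliers and increasing changes of variable preserve the property, so $J$ is TN.

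*The operator $J_0$.* Let $J_0$ have kernel $\omega(\theta^2/\theta'^2)$, where

$$\omega(x)=2\beta\,\Gamma(\alpha+2)\,x^{-3/2}\int_0^x(x-\xi)(1+\xi)^{-\alpha-2}d\xi.$$

We have $\omega(x)\asymp\min(x,1/x)^{1/2}$, and $x\omega'(x)/\omega(x)$ is bounded. Thus $J_0$ is the compression to $(0,\pi)$ of a multiplicative convolution with an integrable kernel. Two integrations by parts and the beta integral give its multiplier:

$$\frac12\int_0^\infty\omega(x)\,x^{-it}\,\frac{dx}x=D(\tfrac32+it)-1.$$

This has positive real part by Lemma C.1. By Plancherel's theorem, $J_0$ is bounded and its quadratic form has nonnegative real part.

*Compactness of $J-J_0$.* By (10) and $\ell(\theta)=\theta^2e^{O(\theta^2)}$ on $(0,\pi)$,

$$J(\theta,\theta')=\omega(v/w)\big(1+O(\max(\theta,\theta')^{1/2})\big).$$

The two properties of $\omega$ then give

$$J(\theta,\theta')-J_0(\theta,\theta')=O\Big(\max(\theta,\theta')^{1/2}\min\Big(\frac\theta{\theta'},\frac{\theta'}\theta\Big)\Big).$$

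This is square integrable for $d\theta\,d\theta'/(\theta\theta')$, so $J-J_0$ is Hilbert–Schmidt.

Lemma C.2 now gives $y=0$, hence $f_0=0$. This contradicts $q_0(f_0)=1$.

**Step 4: the symbol and the stencil.** Since $D(z_*)=0$, equation (13) gives $\mathcal P_rw^{z_*}=-(-v)^r\partial_v^rv^{z_*}$ for every $r\ge1$. Also $H-\mathrm{Re}(C_0w^{z_*})=O(w^{x_*+1/6})$ on all of $(0,\infty)$, and $x_*+\frac16<1$. So (13) and (14), with $\eta=x_*$, yield

$$\partial_v^r\big[G(v)-\mathrm{Re}(C_0v^{z_*})\big]=O(v^{x_*+1/6-r})\qquad(r\ge0).$$

Divide by $m$, using (10) for its derivatives, and substitute $v=\ell(\theta)$. With $s=2z_*+5-K$ and $C$ a positive multiple of $C_0$, we get

$$\partial_\theta^r\big[\phi(\theta)-\mathrm{Re}(C|\theta|^s)\big]=O(|\theta|^{\sigma+1/3-r})\qquad(r\ge0).$$

The case $r=0$ is (6).

The function $\phi$ is even and smooth on the circle away from $0$. By the standard Fourier transform of $|\theta|^s$, a smooth cutoff of $|\theta|^s$ has $j$th Fourier coefficient

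$$-\frac1\pi\Gamma(s+1)\sin\frac{\pi s}2\;j^{-s-1},$$

up to a rapidly decreasing error. Split the remainder by a smooth cutoff at scale $1/j$. Bound the inner part directly, and integrate the outer part by parts six times. Both contribute $O(j^{-\sigma-4/3})$, which proves (7). Its leading coefficient is nonzero because $C\ne0$ and $s\notin\mathbb R$. ∎

### C.2 Part (ii)

The case $K=2$ follows from (6), so let $K\ge3$. By (8), $m(w)/\kappa(w)$ is the mean of the decreasing function $h$ under the density proportional to

$$xe^{-2Kx}\cdot e^{(4-w)x}I_0(2x)^{K-2}.$$

For $0<w\le4$ the second factor is increasing. By Chebyshev's association inequality, dropping it can only increase the mean of $h$. Using $M_1(t)=(t+2)\big(t(t+4)\big)^{-3/2}$, we find

$$\frac{m(w)}{\kappa(w)}\le4K^2M_1(2K)=\frac{\sqrt K\,(K+1)}{(K+2)^{3/2}}<\frac{K-1}K.\tag{16}$$

The last inequality is equivalent to $2K^4-10K^2-4K+8>0$, which holds for $K\ge3$.

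Suppose $f_0\ge0$ on $(0,4]$. Integrating (4) against $\nu$ gives $c_0=K\int mf_0\,d\nu$. Dropping the first term of (4) and letting $v\downarrow0$ gives $c_0\ge(K-1)\int\kappa f_0\,d\nu$. Since $f_0\ne0$, these contradict (16). By continuity, $f_0$ is negative on an interval. ∎

## D Proof of Theorem 4.3

Let $\gamma$ be the positive root of $\gamma^2+2K\rho_0\gamma=1$. It is the unique minimizer of

$$\Phi(t)=-\log(2Kt)+\tfrac12t^2+2K\rho_0t.$$

The ratio $\rho_0/\gamma$ increases with $\rho_0$. For $K\ge3$, solving $2\rho_0=\gamma g_1$ gives $\rho_0=\rho_K$. So $\rho_0\ge\rho_K$ is equivalent to $2\rho_0\ge\gamma g_1$.

**Step 1: necessity.** Suppose $\|\hat B-\gamma'A\|\to0$ in probability. Lemma B.2 with $p(v)=\gamma v$ gives $\mathcal L(\hat B)\le\Phi(\gamma)+o_P(1)$. Since $\mathcal L(\hat B)\ge-\log(\operatorname{tr}\hat B/d)$, we have $\gamma'>0$.

Lemma B.1, with $\epsilon\downarrow0$, gives $Q(\hat B)\ge\gamma'^2-o_P(1)$. Cauchy–Schwarz on the $O(d)$ nonzero entries of $A$ gives $|\hat B|_1\ge2K\gamma'-o_P(1)$. Therefore $\mathcal L(\hat B)\ge\Phi(\gamma')-o_P(1)$. It follows that $\gamma'=\gamma$, and that the bound in Lemma B.2 is at least $\Phi(\gamma)$ for every admissible $p$.

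For $j\ge2$ and $t\ge0$, take the polynomial $p$ defined by

$$p(\ell(\theta))=(\gamma+t)\ell(\theta)-t\,\ell(j\theta).$$

The bound equals $\Phi(\gamma)$ at $t=0$, so its right derivative there is nonnegative. This says

$$2\rho_0\ge\gamma\,\mathbb E\big[a^{-1}(\cos\Theta_1-\cos j\Theta_1)\big].\tag{17}$$

For $K=3,4$, the Riemann–Lebesgue lemma gives $g_j\to0$, so $2\rho_0\ge\gamma g_1$. For $K=2$, it gives

$$\liminf_{j\to\infty}\mathbb E\big[a^{-1}(1-\cos j\Theta_1)\big]\ge\sup_{\epsilon>0}\mathbb E(a+\epsilon)^{-1}=\infty.$$

Since $\mathbb E[a^{-1}(1-\cos\Theta_1)]=1/(2K)$, inequality (17) then fails for large $j$.

**Step 2: sufficiency.** Let $K\in\{3,4\}$ and put $b=\rho_0-\gamma g_1$, so that $b\ge-\rho_0$. Since $K\le4$, we have $Z_\epsilon=\mathbb E(a+\epsilon)^{-2}\to\infty$ as $\epsilon\downarrow0$. We apply Lemma B.3 with

$$f(v)=\gamma v+\frac{\gamma\epsilon+b/Z_\epsilon}K,\qquad\text{so that}\quad f^\oplus=\gamma(a+\epsilon)+\frac b{Z_\epsilon}.$$

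Then $|q_\epsilon(f)^{1/2}-\gamma|\le|b|Z_\epsilon^{-1/2}\to0$. Moreover $u[j]=\gamma g_j^\epsilon+b\,w_j^\epsilon$, where

$$g_j^\epsilon=\mathbb E\,\frac{\cos j\Theta_1}{a+\epsilon},\qquad w_j^\epsilon=\frac1{Z_\epsilon}\,\mathbb E\,\frac{\cos j\Theta_1}{(a+\epsilon)^2}.$$

The quantity $\mathbb E[e^{-xa}\cos j\Theta_1]=e^{-2x}I_j(2x)h(x)^{K-1}$ is nonnegative and decreasing in $j\ge0$. Hence $0\le g_j^\epsilon\uparrow g_j$ as $\epsilon\downarrow0$, the sequence $g_j$ decreases to $0$, and $0\le w_j^\epsilon\le1$. For fixed $j$ we have $w_j^\epsilon\to1$, because the weight $(a+\epsilon)^{-2}/Z_\epsilon$ concentrates at the origin. Since $g_0-g_1=1/(2K)$,

$$u[0]\to\frac\gamma{2K}+\rho_0=\frac1{2K\gamma}.$$

For $j\ge1$ we have $u[j]\ge\min(0,b)\ge-\rho_0$. If $b\ge0$, then $u[j]\le\gamma g_1+b=\rho_0$. If $b<0$, then $u[j]\le\gamma g_j\le\rho_0$ for all $j$ beyond an index independent of $\epsilon$, and each remaining $u[j]$ tends to $\gamma g_j+b\le\rho_0$. In either case,

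$$\limsup_{\epsilon\downarrow0}\ \sup_{j\ge1}|u[j]|\le\rho_0.$$

Finally, $|\hat B|_1\le1/\rho$ by Lemma B.1, and $1-\log(2K\gamma)-\frac12\gamma^2=\Phi(\gamma)$. Comparing Lemma B.3 with the bound $\mathcal L(\hat B)\le\Phi(\gamma)+o_P(1)$ gives

$$c_*\big\|\hat B-\gamma A-(\gamma\epsilon+b/Z_\epsilon)I\big\|^2\le r_\epsilon+o_P(1),$$

where $r_\epsilon$ is deterministic and tends to $0$ with $\epsilon$. Letting $\epsilon\downarrow0$ completes the proof. ∎
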